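# Least dispersion of optimal wealth in the dynamic maximum absolute deviation model

Claude

*Autonomous unpublished manuscript*

**Abstract** In the multiperiod portfolio model of Yu and Wang, the objective and the risk constraint depend on a strategy only through its expected holdings. We ask how close to its mean the wealth of an optimal strategy can be kept. We assume a long horizon and i.i.d. gross returns that are bounded above and away from zero, with distinct means and nonsingular covariance. The risk level is imposed in expectation, and the optimal portfolio holds at least two assets and has positive mean return. Under the known optimal strategy, wealth divided by its mean then tends to zero. We show that another optimal strategy avoids this if and only if the Kelly growth rate of the assets held exceeds the growth rate of expected wealth. For every $p>0$ we find the least growth rate of the Rényi index of order $p$ of terminal wealth. The case $p=2$ also gives the exponential rate of the long-only dynamic mean-variance frontier. Finally, unless the known portfolio is optimal for a power criterion of some order in $[-\infty,\infty]$, another optimal strategy strictly dominates it in the convex order at all long horizons.

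**Keywords** Portfolio optimization · Maximum absolute deviation · Kelly criterion · Rényi divergence · Convex order

**Mathematics Subject Classification** 91G10 · 93E20 · 60E15

## 1 Introduction

Most multiperiod portfolio models reward the investor for expected terminal wealth. Since wealth compounds, this expectation may be carried by very rare paths. A risky portfolio with constant proportions grows almost surely at the rate of its expected logarithmic return, which is below the growth rate of its mean (Kelly 1956; Breiman 1961). Hakansson (1971) used this fact against mean-variance analysis, and Marsili et al. (1998) studied the gap for diversified portfolios.

Konno and Yamazaki (1991) measured risk by the absolute deviation of the portfolio, and Cai et al. (2000) by the largest absolute deviation of a single position. Yu et al. (2005, 2010) carried the second measure to several periods. Yu and Wang (2012) penalized its average over all periods, bounded it in each period, and found an optimal strategy in closed form. That strategy invests nonrandom proportions of current wealth.

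Their model has a feature that appears not to have been used. The maximum over assets stands outside the expectation, so the model sees only the expected amount in each asset at each date. The investor may therefore move holdings between rich and poor states at no cost. This raises a question: *among all optimal strategies, how close to its mean can wealth be kept?*

Several lines of work are related. Li and Ng (2000) solved the unconstrained dynamic mean-variance problem. Bielecki et al. (2005) added nonnegative wealth in a complete market, and Cui et al. (2014) excluded short sales of the risky assets. Pham (2003), Hata et al. (2010) and Guasoni and Robertson (2012) found long-run rates for power criteria and tail probabilities, with no constraint on the mean. Dybvig (1988) showed that common dynamic strategies can be stochastically dominated. Multiplicative processes can be stabilized by inflows (Kesten 1973), by transfers between agents (Bouchaud and Mézard 2000), or by rank-dependent drift (Banner et al. 2005). Our investor receives no transfers and must reproduce a prescribed vector of expected holdings at every date.

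In this paper, we give three answers for a stationary market.

- We find the least growth rate of each Rényi index of terminal wealth. It is the running maximum of a one-period function. Prescribing all expected holdings costs nothing more, on this scale, than prescribing the terminal mean. The resulting rate seems to be new even for the long-only mean-variance problem.
- We determine when wealth can stay of the order of its mean, and exactly which pairs of a positive and a negative moment can stay bounded. A rule with three layers of wealth attains this.
- We show that the known strategy is dominated at long horizons unless its portfolio is optimal for a power criterion, possibly of infinite order.

The last result relies on the large-sample theorem of Mu et al. (2021). For orders below one, our rate has the variational form of the speed of a branching random walk (Biggins 1976), and that analogy guided the proof.

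The paper is organized as follows. Section 2 sets up the model and Sect. 3 states the results. Section 4 gives the three-layer algorithm and two examples, and Sect. 5 concludes. The main proofs are in the Appendix.

## 2 Notations and model

There are $n$ assets. The return vectors $R_1,R_2,\dots$ are independent copies of a vector $R$. Write $r=E(R)$, and let $q_j$ be the mean absolute deviation of the $j$th component of $R$. The initial wealth is $V_0=1$. A strategy chooses amounts $x_t$, as functions of the returns before period $t$, with

$$x_{tj}\ge0,\qquad \sum_jx_{tj}=V_{t-1},\qquad V_t=V_{t-1}+R_t'x_t. \tag{2.1}$$

For a risk level $\varepsilon>0$, the constraint of Yu and Wang (2012) is

$$\max_jE|R_{tj}x_{tj}-r_jx_{tj}|\le\varepsilon E(V_{t-1}),\qquad t=1,\dots,T. \tag{2.2}$$

For $\lambda\in(0,1)$, their problem is

$$P_1:\quad \min\ \frac\lambda T\sum_{t=1}^T\max_jE|R_{tj}x_{tj}-r_jx_{tj}|-(1-\lambda)E(V_T)\quad\text{s.t. (2.1), (2.2).}$$

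We make two standing assumptions.

**Assumption 1** The gross returns are bounded above and away from zero, the covariance matrix of $R$ is nonsingular, and $r_1>\dots>r_n$.

**Assumption 2** The least index $l$ with $\varepsilon\sum_{j\le l}1/q_j\ge1$ exists and is at least $2$. The portfolio $w$ given by

$$w_j=\varepsilon/q_j\ \ (j<l),\qquad w_l=1-\sum_{j<l}w_j,\qquad w_j=0\ \ (j>l)$$

satisfies $r'w>0$.

The index $l$ exists exactly when $P_1$ is feasible, and $l\ge2$ says that the best asset alone is too risky. Put $m=1+r'w$. We call $x_t=V_{t-1}w$ the *proportional strategy*. It is the solution of Yu and Wang when the risk level binds and expected wealth has positive marginal value.

## 3 Optimal strategies for the portfolio model

First we describe all optimal strategies. Let $h=\sum_{j<l}(r_j-r_l)/q_j$.

**Theorem 1** *Let $T>\frac{\lambda}{1-\lambda}\max\{1/h,\ \varepsilon/r'w\}$. A strategy satisfying (2.1) is optimal for $P_1$ if and only if $E(x_t)=m^{t-1}w$ for $t=1,\dots,T$.*

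*Proof* By independence, $E|R_{tj}x_{tj}-r_jx_{tj}|=q_jE(x_{tj})$. Put $v_t=E(V_t)$, $\bar\pi_t=E(x_t)/v_{t-1}$ and $\rho(\pi)=\max_jq_j\pi_j$. Then (2.2) reads $\rho(\bar\pi_t)\le\varepsilon$, and $v_t=v_{t-1}(1+r'\bar\pi_t)$.

Define $\beta_{T+1}=1-\lambda$ and $\beta_t=m\beta_{t+1}-\lambda\varepsilon/T$. The bound on $T$ gives $\beta_t\ge1-\lambda$ for all $t$. By telescoping, the objective equals

$$-\beta_1+\sum_{t=1}^Tv_{t-1}\Big[\beta_{t+1}r'(w-\bar\pi_t)-\frac\lambda T\big(\varepsilon-\rho(\bar\pi_t)\big)\Big].$$

For a portfolio $\pi$ with $\rho(\pi)\le\varepsilon$,

$$r'(w-\pi)=\sum_{j<l}(r_j-r_l)(w_j-\pi_j)+\sum_{j>l}(r_l-r_j)\pi_j\ \ge\ h\,(\varepsilon-\rho(\pi)),$$

and the left side is positive unless $\pi=w$. Since $\beta_{t+1}>\lambda/(Th)$, each bracket is zero if $\bar\pi_t=w$ and positive otherwise. □

Thus optimal strategies use only the first $l$ assets. An investor may also want a bound on every path, so fix $\bar\varepsilon\in(\varepsilon,\infty]$ and let

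$$\Pi=\Big\{\pi\ge0:\ \sum_j\pi_j=1,\ \ \pi_j=0\ (j>l),\ \ q_j\pi_j\le\bar\varepsilon\ \text{ for all } j\Big\}.$$

The choice $\bar\varepsilon=\infty$ adds no restriction. In every case $w$ is in the relative interior of $\Pi$. Some slack is essential: with $\bar\varepsilon=\varepsilon$, the point $w$ would be extreme and only the proportional strategy would remain.

From now on, strategies have proportions $\pi_t=x_t/V_{t-1}$ in $\Pi$. Put

$$G_t(\pi)=\frac{1+R_t'\pi}{m},\qquad X_t=\frac{V_t}{m^t},\qquad\text{so that}\qquad X_t=X_{t-1}G_t(\pi_t).$$

Write $G(\pi)$ for a generic copy, and $G=G(w)$, $G_t=G_t(w)$. Let $\mathcal O$ be the class of strategies with

$$E(X_{t-1}\pi_t)=w\qquad\text{for all }t\ge1. \tag{3.1}$$

These have $E(X_t)=1$. For $T$ as in Theorem 1, their restrictions to $T$ periods are exactly the optimal strategies of $P_1$ with proportions in $\Pi$, since any such strategy can be continued by holding $w$. The proportional strategy has normalized wealth $Y_t=G_1\cdots G_t$. This tends to zero almost surely, because $E\log G<0$.

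The following lemma shows that a small part of wealth can be invested freely. Fix $\delta\in(0,1/2]$ such that $w+2\delta(w-\pi)\in\Pi$ for all $\pi\in\Pi$.

**Lemma 1** *Suppose $E(X_t)=1$. Let $A\in[0,X_t]$ and $\sigma\in\Pi$ be known at time $t$, with $E(A)\le\delta$. Then the balancing portfolio*

$$\bar\pi=\frac{w-E(A\sigma)}{1-E(A)}$$

*belongs to $\Pi$. Investing $A$ in $\sigma$ and $X_t-A$ in $\bar\pi$ gives $E(X_t\pi_{t+1})=w$ and $E(X_{t+1})=1$.*

*Proof* Let $a=E(A)$, which we may take positive, and let $\bar\sigma=E(A\sigma)/a\in\Pi$. Then $\bar\pi=w+\frac a{1-a}(w-\bar\sigma)$ and $\frac a{1-a}\le2\delta$. The two identities follow by taking expectations. □

For a positive variable $X$ with mean one, the *Rényi index* of order $p\ge0$ is

$$D_p(X)=\frac{\log E(X^p)}{p-1}\quad(p\ne1),\qquad D_1(X)=E(X\log X).$$

It is nondecreasing in $p$ (van Erven and Harremoës 2014). We have $D_2(X)=\log(1+\operatorname{Var}X)$, and for $0<p<1$ the index ranks wealth as a power utility does. Define

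$$d(s)=\min_{\pi\in\Pi}\frac{\log E\,G(\pi)^s}{s-1}\quad(s\ge0,\ s\ne1),\qquad \bar d(p)=\max_{0\le s\le p,\ s\ne1}d(s).$$

The set $\Pi$ contains portfolios with $EG(\pi)>1$ and with $EG(\pi)<1$. Hence $d(s)\to-\infty$ as $s\to1$. Since $d(0)=0$, the function $\bar d$ is nonnegative, and it is constant near $p=1$.

**Theorem 2** *For every $p>0$,*

$$\lim_{T\to\infty}\frac1T\inf_{\mathcal O}D_p(X_T)=\bar d(p).$$

*The limit is the same if the infimum is taken over all strategies with proportions in $\Pi$ and $E(X_T)=1$.*

The proportional strategy has rate $D_p(G)$. This is strictly larger than $\bar d(p)$ unless $p\neq1$ and $w$ attains the minimum in $d(p)$.

The proof uses only that $w$ is relatively interior to the compact convex set $\Pi$ and that $r'\pi$ is not constant on $\Pi$. Taking the whole simplex, with an interior $w$ of the required mean, gives the following result.

**Corollary 1** *Under Assumption 1, let $m$ be any number in $(1+r_n,1+r_1)$. Let $\sigma_T^2$ be the infimum of $\operatorname{Var}(V_T)$ over strategies satisfying (2.1) and $E(V_T)=m^T$. Then*

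$$\lim_{T\to\infty}\frac1T\log\Big(1+\frac{\sigma_T^2}{m^{2T}}\Big)=\max_{0\le s\le2,\ s\ne1}\ \min_{\pi}\ \frac1{s-1}\log E\Big(\frac{1+R'\pi}{m}\Big)^s,$$

*where $\pi$ ranges over all long-only portfolios.*

Next we ask when the dispersion can stay bounded. Let

$$g=\max_{\pi\in\Pi}E\log G(\pi).$$

This is the Kelly growth rate on $\Pi$ minus the growth rate $\log m$ of expected wealth.

**Theorem 3**

1. *Every strategy in $\mathcal O$ has $\limsup t^{-1}\log X_t\le\min\{g,0\}$ almost surely, and one of them attains this value as a limit.*
2. *If $g\le0$, then $X_t\to0$ in probability for every strategy in $\mathcal O$.*
3. *Let $p>1$ and $\gamma>0$. Some strategy in $\mathcal O$ has $\sup_tE(X_t^p+X_t^{-\gamma})<\infty$ if and only if*
$$\min_{\pi\in\Pi}EG(\pi)^p<1\qquad\text{and}\qquad\min_{\pi\in\Pi}EG(\pi)^{-\gamma}<1. \tag{3.2}$$
*If $g>0$, then (3.2) holds whenever $p-1$ and $\gamma$ are small enough.*

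So when $g>0$, the loss of growth caused by volatility can be removed entirely, with no change in the objective or in any constraint of $P_1$.

Finally we compare whole distributions. Say that $X$ *dominates* $Y$ if $E\phi(X)\le E\phi(Y)$ for every convex $\phi$ and the two laws differ. Every investor with a strictly concave utility then prefers $X$.

For real $p$, call $w$ *$p$-optimal* if the first $l$ components of $E(G^{p-1}R)$ are equal. For $p<1$ this says that $w$ maximizes expected power utility on $\Pi$, with logarithmic utility at $p=0$. For $p>1$ it says that $w$ minimizes $EG(\pi)^p$. It cannot hold at $p=1$. Call $w$ *$\infty$-optimal* if it minimizes $\operatorname{ess\,sup}G(\pi)$ on $\Pi$, and *$(-\infty)$-optimal* if it maximizes $\operatorname{ess\,inf}G(\pi)$.

**Theorem 4**

1. *If $w$ is $p$-optimal for some real $p$, then no strategy in $\mathcal O$ has $X_T$ dominating $Y_T$, for any $T$.*
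2. *If $w$ is $p$-optimal for no $p\in[-\infty,\infty]$, then one strategy in $\mathcal O$ has $X_T$ dominating $Y_T$ for all large $T$.*

Part 1 is the classical optimality of constant proportions for power criteria (Samuelson 1969). Part 2 is a converse, and it holds however small the slack $\bar\varepsilon-\varepsilon$ is. Note that $p$-optimality imposes $l-1$ equations on the single unknown $p$.

## 4 Algorithm

When (3.2) holds, the following rule attains the bound in Theorem 3(3). It depends only on time and current wealth.

**Algorithm**

Step 0: Choose $\pi^a,\pi^b\in\Pi$ with $EG(\pi^a)^{-\gamma}<1$ and $EG(\pi^b)^p<1$. Choose a large level $L\ge1$, as specified in the Appendix. Set $t=0$.

Step 1: Split $X_t$ into a bottom layer $A_t=\min\{X_t,\delta/2\}$, a top layer $B_t=(X_t-L)^+$, and the remainder.

Step 2: From the law of $X_t$, compute
$$\bar\pi_{t+1}=\frac{w-E(A_t)\pi^a-E(B_t)\pi^b}{1-E(A_t)-E(B_t)}.$$

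Step 3: Invest the bottom layer in $\pi^a$, the top layer in $\pi^b$, and the remainder in $\bar\pi_{t+1}$.

Step 4: Update the law of wealth, increase $t$ by one, and return to Step 1.

In both examples below $\bar\varepsilon=\infty$, the assets are independent, and each sign has probability $1/2$.

*Example 1* Let three assets have returns $0.12\pm0.2$, $0.08\pm0.2$ and $0.04\pm0.2$. Take $\varepsilon=1/15$ and $\lambda=1/2$. Then $w=(1/3,1/3,1/3)$ and $m=1.08$, and Theorem 1 applies for $T\ge2$. The proportional strategy has $E(Y_T^2)=(1.0114\ldots)^T$.

Take $\pi^a=(1,0,0)$ and $\pi^b=(0,0,1)$. Then

$$EG(\pi^a)^{-1}=\frac{1.2096}{1.2144}<1,\qquad EG(\pi^b)^2=\frac{1.1216}{1.1664}<1.$$

Hence another optimal strategy keeps $E(X_T^2)$ and $E(1/X_T)$ bounded.

Theorem 4(2) also applies. By symmetry, the $j$th component of $E(G^{p-1}R)$ is $r_jE(G^{p-1})$ plus a term free of $j$. The extreme values of $G(\pi)$ are $(1+r'\pi\pm0.2)/m$, and neither has an interior optimum.

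*Example 2* Let two assets have returns $0.2\pm0.5$ and $\pm0.1$, with $\varepsilon=0.3$. Then $w=(0.6,0.4)$ and $m=1.12$. Jensen's inequality in the second asset gives

$$E\log(1+R'\pi)\le\tfrac12\log\big(1+0.4\pi_1-0.21\pi_1^2\big)\le\tfrac12\log\tfrac{25}{21}<\log m.$$

So $g<0$, and $d(s)>0$ for small $s>0$. The second asset alone has $EG(\pi)^2=1.01/1.2544<1$, so $d(s)<0$ on $(1,2]$. The least normalized variance therefore grows exponentially, at a rate determined by a moment of order below one.

## 5 Conclusion

At long horizons in a stationary market, the optimal strategies of the maximum absolute deviation model share their expected holdings but can have very different wealth distributions. We have found their least rate of dispersion, the threshold for bounded dispersion, and a criterion for the proportional strategy to be dominated.

Theorem 4 leaves open the case where $w$ is $p$-optimal only for $p=\infty$ or $p=-\infty$. Time-varying return distributions and the lower-order terms in Theorem 2 also remain to be studied.

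## Appendix

Fix $H>1$ with $1/H\le G(\pi)\le H$ on $\Pi$. The letter $C$ denotes finite constants that may change from line to line. Since $\Pi$ is convex, wealth may be divided among several accounts, each following its own strategy.

### Proof of Theorem 2

Conditioning period by period gives $(s-1)^{-1}\log E(X_T^s)\ge Td(s)$ for every strategy and every $s\ge0$, $s\neq1$. If $E(X_T)=1$, monotonicity in the order gives $D_p(X_T)\ge T\bar d(p)$.

It remains to prove the upper bound in $\mathcal O$. The case $p=1$ follows from the case of $p$ slightly above $1$, since $\bar d$ is constant there. So fix $p\ne1$ and $c>\bar d(p)$. Put $\xi(\pi)=\log G(\pi)-c$, so that $|\xi(\pi)|\le b:=c+\log H$.

For $L>0$ let $\chi(y)=\min\{1,\max\{0,y/L\}\}$, and define

$$f(y)=\exp\int_0^y\min\{p,1\}\,(1-\chi(z))\,dz,\qquad F(y)=\exp\int_0^y\big(1+(p-1)\chi(z)\big)\,dz.$$

The function $f$ is constant on $[L,\infty)$. We use $F$ only when $p>1$.

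**Lemma A.1** *There are $L>0$, $\eta\in(0,1)$ with $e^c\ge1+\eta$, and Borel maps $\pi^\pm:\mathbb R\to\Pi$ such that, for all $y$,*

$$e^cEf\big(y+\xi(\pi^+(y))\big)\ge(1+\eta)f(y), \tag{A.1}$$

*and, if $p>1$,*

$$e^cEF\big(y+\xi(\pi^-(y))\big)\le(1-\eta)F(y). \tag{A.2}$$

*Proof* Let $M(s,\pi)=e^cEe^{s\xi(\pi)}=e^{-c(s-1)}EG(\pi)^s$. Since $c>\bar d(p)$, we have

$$\max_\pi M(s,\pi)>1\ \text{ on }[0,\min\{p,1\}],\qquad \min_\pi M(s,\pi)<1\ \text{ on }[1,p].$$

At $s=1$ these follow from the existence of portfolios with $EG(\pi)$ on either side of $1$. By compactness, the inequalities hold with bounds $1+2\eta$ and $1-2\eta$ for some $\eta>0$, with $\pi$ restricted to a finite subset of $\Pi$. Taking $s=0$ gives $e^c\ge1+\eta$.

The derivative $s(y)$ of $\log f$ lies in $[0,\min\{p,1\}]$ and is $(p/L)$-Lipschitz. Hence $e^cEf(y+\xi(\pi))/f(y)$ differs from $M(s(y),\pi)$ by a factor between $e^{-pb^2/L}$ and $e^{pb^2/L}$. The same holds for $F$, whose logarithmic derivative lies in $[1,p]$. Take $L$ large, and at each $y$ select the first suitable portfolio in the finite set. □

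**The case $p<1$.** Define

$$y_0=0,\qquad y_t=\min\big\{L,\ y_{t-1}+\log G_t(\pi^+(y_{t-1}))-c\big\},\qquad A_t=e^{ct+y_t}.$$

Truncation at $L$ does not change $f$. By (A.1), the sequence $u_t=e^{ct}Ef(y_t)$ is nondecreasing, with $u_0=1$. For $y\le L$ we have $e^{y-L}\le f(y)\le e^{py}$.

Fix $T$ and put $a=\delta e^{-L}/u_T$. Then $E(aA_t)\le\delta$ for $t\le T$. At each date $t<T$, invest $aA_t$ in $\pi^+(y_t)$ and balance the rest by Lemma 1. Hold $w$ after time $T$. By induction $X_t\ge aA_t$ for $t\le T$, so this defines a strategy in $\mathcal O$. It satisfies

$$E(X_T^p)\ge a^pe^{(p-1)cT}u_T\ge(\delta e^{-L})^pe^{(p-1)cT}.$$

Hence $D_p(X_T)\le cT+C$, with $C$ independent of $T$.

**The case $p>1$.** For any strategy put

$$y_t=\log X_t-ct,\qquad u_t=e^{ct}Ef(y_t),\qquad U_t=e^{ct}EF(y_t).$$

Since $f(y)\le e^y\le F(y)$ and $e^{py}\le CF(y)$,

$$u_t\le E(X_t)\le U_t,\qquad E(X_t^p)\le Ce^{(p-1)ct}U_t. \tag{A.3}$$

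*Step 1: two auxiliary strategies.* Let $X^-$ be the wealth under $\pi_{t+1}=\pi^-(y_t)$. By (A.2), it has $U_t\le(1-\eta)^t$.

Let $X^+$ be the wealth under the rule that uses $\pi^+(y_t)$ when $y_t\le L+b$ and $\pi^-(y_t)$ otherwise. From here on, $u_t$ and $U_t$ refer to $X^+$.

For $y>L+b$, every portfolio gives $e^cEf(y+\xi(\pi))=e^cf(y)$. For $y\le L+b$, every portfolio gives $e^cEF(y+\xi(\pi))\le Cf(y)$, because $F/f$ is bounded on that half-line. Together with Lemma A.1, this yields

$$u_{t+1}\ge(1+\eta)u_t,\qquad U_{t+1}\le(1-\eta)U_t+Cu_t.$$

By induction, $U_t\le\max\{1,C/\eta\}\,u_t$.

*Step 2: a block with the right average holdings.* Let $N\ge1$. We have $E(X_N^-)<1<E(X_N^+)$. Choose $\alpha\in(0,1)$ so that $\hat X=\alpha X^++(1-\alpha)X^-$ has mean one at time $N$, and let $\hat\pi_t$ be its proportions. Then $\alpha u_N\le1$. By (A.3), Step 1 and the convexity of $x^p$,

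$$\sum_{t=0}^{N-1}E(\hat X_t)\le C,\qquad E(\hat X_N^p)\le Ce^{(p-1)cN}, \tag{A.4}$$

with $C$ independent of $N$.

Put $e_t=E[\hat X_{t-1}(\hat\pi_t-w)]$ and $v=\sum_{t=1}^Ne_t$. By (A.4), $v$ is bounded independently of $N$. It is parallel to the affine hull of $\Pi$, and

$$r'v/m=E(\hat X_N)-1=0.$$

So there is an integer $K$, independent of $N$, such that $w-v/K\in\Pi$. This portfolio has $EG(w-v/K)=1$. Hold it for $K$ further periods, and put $B=N+K$. Then

$$E(\hat X_B)=1,\qquad\sum_{t=1}^Be_t=0,\qquad E(\hat X_B^p)\le CH^{pK}e^{(p-1)cN}.$$

Given $c'>c$, fix $N$ so large that the last bound is at most $e^{(p-1)c'B}$.

Now repeat the block forever. Each block reinvests all wealth, with proportions depending only on the returns within that block. Then $E(\hat X_t)$ and $e_t$ have period $B$, and $E(\hat X_t^p)\le Ce^{(p-1)c't}$ for all $t$.

*Step 3: the right holdings at every date.* For $i=0,\dots,B-1$, run the repeated strategy on the sequence $(\tilde R_1,\dots,\tilde R_i,R_1,R_2,\dots)$, where the $\tilde R$'s are further independent copies of $R$. Discard the first $i$ periods, and integrate the holdings and the wealth over the $\tilde R$'s.

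The result is a self-financing account $X^{(i)}$ that depends only on past real returns. Its proportions lie in $\Pi$, and its initial capital is $E(\hat X_i)$. Let $S=\sum_iE(\hat X_i)$ and $X=S^{-1}\sum_iX^{(i)}$. By periodicity,

$$X_0=1,\qquad E(X_t)=1,\qquad E[X_{t-1}(\pi_t-w)]=S^{-1}\sum_{i=0}^{B-1}e_{i+t}=0.$$

So this strategy is in $\mathcal O$. The inequalities of Jensen and Minkowski give

$$\|X_T\|_p\le S^{-1}\sum_i\|\hat X_{i+T}\|_p.$$

Hence $D_p(X_T)\le c'T+C$. Letting $c$ and $c'$ decrease to $\bar d(p)$ completes the proof. □

### Proof of Theorem 3

Let $\pi^*$ attain $g$, and put $K_t=\prod_{s\le t}G_s(\pi^*)$. The first-order condition for $\pi^*$ is $E[G(\pi)/G(\pi^*)]\le1$ on $\Pi$. Hence every strategy in $\mathcal O$ satisfies

$$E(X_tK_s/K_t)\le E(X_s)=1,\qquad s\le t. \tag{A.5}$$

*Part 1.* Use (A.5) with $s=0$ and $s=t$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $X_t\le t^2\min\{K_t,1\}$ for large $t$. The law of large numbers gives the upper bound.

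To attain it, put $A_0=\delta$ and $A_t=\min\{\delta,A_{t-1}G_t(\pi^*)\}$. Invest $A_t$ in $\pi^*$ and balance the rest by Lemma 1. Then $X_t\ge A_t=\delta\min_{s\le t}K_t/K_s$, and $t^{-1}\log A_t\to\min\{g,0\}$ almost surely.

*Part 2.* For $k\le t$ let $S_k=\log(K_t/K_{t-k})$. This is a random walk in $k$, with drift $g\le0$ and positive variance, whose law does not depend on $t$. For $z,a>0$, integers $J,k\ge2$ and $t\ge k^J$, inequality (A.5) gives

$$P(X_t>z)\le P\Big(\min_{1\le i\le J}S_{k^i}>-a\Big)+Je^{-a}/z.$$

As $k\to\infty$, the variables $(S_{k^i}-k^ig)/k^{i/2}$ converge jointly to independent centered normals. So the first term has upper limit at most $2^{-J}$. Let $t$, $k$, $a$ and $J$ tend to infinity, in that order.

*Part 3, necessity.* Suppose the moments are bounded. Suppose also that, for $s=p$ or $s=-\gamma$, the convex function $\psi(\pi)=EG(\pi)^s-1$ is nonnegative on $\Pi$. We have $\psi(w)>0$, since $G$ is nonconstant with mean one. By (3.1) and Jensen's inequality for the probability measure $X_t\,dP$,

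$$E[X_t\psi(\pi_{t+1})]\ge\psi(w).$$

For $L>1$ we have $E(X_t;\,X_t\notin[1/L,L])\le1/L+CL^{1-p}$. So for some $L$ independent of $t$, the event $X_t\in[1/L,L]$ contributes at least $\psi(w)/2$ to the expectation above. Therefore

$$E(X_{t+1}^s)-E(X_t^s)=E[X_t^s\psi(\pi_{t+1})]\ge L^{-|s-1|}\psi(w)/2$$

for all $t$. This contradicts boundedness.

*Part 3, sufficiency.* We analyze the algorithm of Sect. 4. Jensen's inequality gives $EG(\pi^a)>1>EG(\pi^b)$. Put

$$C_1=\frac{(\delta/2)^{-\gamma}}{1-EG(\pi^a)^{-\gamma}},\qquad \kappa=\tfrac12C_1^{-1/\gamma}\big(EG(\pi^a)-1\big).$$

Let $\Pi'$ be the compact convex set of $\pi\in\Pi$ with $EG(\pi)\le\max\{1-\kappa,EG(\pi^b)\}$. Choose $s>1$ so close to $1$ that $\varrho=\max_{\Pi'}\|G(\pi)\|_s<1$. Put $C_2=H/(1-\varrho)$, and choose $L\ge1$ with

$$C_2^sL^{1-s}\le\min\{\kappa,\delta/2\}.$$

We prove by induction that the algorithm is well defined up to time $t$, and that

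$$E(X_t)=1,\qquad E(A_t^{-\gamma})\le C_1,\qquad\|X_t\|_s\le C_2. \tag{A.6}$$

This holds at $t=0$. Given (A.6), we have $E(B_t)\le C_2^sL^{1-s}\le\min\{\kappa,\delta/2\}$. So Lemma 1 applies to $A_t+B_t$. It gives $\bar\pi_{t+1}\in\Pi$, the constraint (3.1) in period $t+1$, and $E(X_{t+1})=1$.

Since $X_{t+1}\ge A_tG_{t+1}(\pi^a)$,

$$E(A_{t+1}^{-\gamma})\le(\delta/2)^{-\gamma}+C_1EG(\pi^a)^{-\gamma}=C_1.$$

Next, $E(A_t)\ge C_1^{-1/\gamma}$ by Jensen's inequality. The identity $E(X_{t+1})=E(X_t)$ then gives

$$\begin{aligned}\big(1-E(A_t)-E(B_t)\big)\big(1-EG(\bar\pi_{t+1})\big)&=E(A_t)\big(EG(\pi^a)-1\big)-E(B_t)\big(1-EG(\pi^b)\big)\\&\ge2\kappa-\kappa=\kappa.\end{aligned}$$

Thus $\bar\pi_{t+1}\in\Pi'$, and all wealth above the bottom layer is invested in $\Pi'$. Minkowski's inequality gives $\|X_{t+1}\|_s\le H+\varrho\|X_t\|_s\le C_2$. This closes the induction.

Finally, $X_t\ge A_t$ bounds the negative moment. The recursion

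$$\|X_{t+1}\|_p\le LH+\|G(\pi^b)\|_p\|X_t\|_p$$

bounds the positive one.

If $g>0$, then $EG(\pi^*)^{-\gamma}=1-\gamma g+O(\gamma^2)<1$ for small $\gamma$. Any $\pi$ with $EG(\pi)<1$ has $EG(\pi)^p<1$ for $p$ near $1$. This proves the last assertion. □

### Proof of Theorem 4

*Part 1.* Let $\phi(x)=x^p/(p(p-1))$, or $\phi(x)=-\log x$ if $p=0$. For every $x>0$, the portfolio $w$ minimizes $E\phi(xG(\pi))$. Conditioning period by period gives $E\phi(X_T)\ge E\phi(Y_T)$. Since $\phi$ is strictly convex, domination would give the strict reverse inequality.

*Part 2.* For a variable $Z$ with mean one, bounded above and away from zero, put

$$\Psi_p(Z)=\frac{\log E(Z^p)}{p(p-1)},$$

extended by continuity to $p=0$ and $p=1$. We use the following published result.

**Theorem A.1** (Mu et al. 2021, Theorem 1) *Let $Z$ and $\tilde Z$ be such variables, with different essential suprema and different essential infima. Suppose $\Psi_p(Z)<\Psi_p(\tilde Z)$ for every real $p$. Then, for all large $k$, the product of $k$ independent copies of $Z$ is smaller in the convex order than the corresponding product for $\tilde Z$.*

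This is their theorem for the experiments $(P,Z\,dP)$ and $(P,\tilde Z\,dP)$. The two Rényi divergences of order $t>0$ of such an experiment are $t\Psi_t$ and $t\Psi_{1-t}$, and the Blackwell order is the convex order of the likelihood ratios.

Let $P_p$, with expectation $E_p$, be the law under which the returns are independent and each has density $G^p/E(G^p)$ with respect to its original law. Let $\mathbb L$ be the linear space parallel to $\Pi$, and let $a(p)$ be the orthogonal projection of $E_p[R/(mG)]$ onto $\mathbb L$. The function $a$ is bounded and continuous. By hypothesis, it never vanishes.

Let $G^+>1>G^-$ be the essential supremum and infimum of $G$. For each $\tau>0$,

$$P_p(|G-G^\pm|>\tau)\ \text{ decays exponentially as }p\to\pm\infty. \tag{A.7}$$

*Step 1: directions at infinite order.* By hypothesis, there are $\tau>0$ and $\pi^1,\pi^2\in\Pi$ with $G(\pi^1)\le G^+-2\tau$ and $G(\pi^2)\ge G^-+2\tau$ almost surely. Put $e_+=w-\pi^1$ and $e_-=\pi^2-w$. Then

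$$e_\pm'R/m\ge\tau\qquad\text{on the event }|G-G^\pm|\le\tau. \tag{A.8}$$

By (A.7), there is $p_0>0$ such that $e_\pm'a(p)\ge\tau/(2H)$ whenever $\pm p\ge p_0$.

*Step 2: one random direction for all orders.* The function $\mu(p)=E_p\log G$ is an increasing homeomorphism from $\mathbb R$ onto $(\log G^-,\log G^+)$. Define a continuous map $k$ from the closure of this interval into $\mathbb L$ as follows:

- $k(\mu(p))=a(p)$ for $|p|\le p_0$;
- $k(\mu(p))=e_\pm$ for $\pm p\ge p_0+1$;
- in between, $k(\mu(p))$ is a convex combination of $a(p)$ and $e_\pm$.

Then $\inf_pk(\mu(p))'a(p)>0$. Put $k_N=k(N^{-1}\log Y_N)$. By Chebyshev's inequality and the uniform continuity of $k$, we have $E_p(k_N)\to k(\mu(p))$ uniformly in $p$. Fix $N$ such that

$$E_p(k_N)'a(p)>0\qquad\text{for all real }p. \tag{A.9}$$

*Step 3: the block.* Hold $w$ for $N+1$ periods. In period $N+2$ hold

$$w+\theta\,(1/G_{N+1}-1)\,k_N,$$

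which lies in $\Pi$ for small $\theta>0$. The constraint (3.1) holds in that period, because

$$E\big[Y_{N+1}(1/G_{N+1}-1)k_N\big]=E(Y_Nk_N)\,E(1-G)=0.$$

The wealth at the end of the block is $Z=Y_{N+2}(1+\theta\zeta)$, where

$$\zeta=\Big(\frac1{G_{N+1}}-1\Big)\frac{k_N'R_{N+2}}{mG_{N+2}}$$

is bounded. By independence,

$$E_p(\zeta)=\big(E_p(1/G)-1\big)\,E_p(k_N)'a(p).$$

The first factor vanishes at $p=1$ and has derivative $\operatorname{Cov}_p(1/G,\log G)<0$. By (A.9), the ratio $E_p(\zeta)/(p-1)$ extends to a continuous negative function on $\mathbb R$.

*Step 4: improvement at every order.* Let $\ell(p,\theta)=\log E_p(1+\theta\zeta)^p$. Then

$$\Psi_p(Z)-\Psi_p(Y_{N+2})=\frac{\ell(p,\theta)}{p(p-1)}.$$

We first treat large $|p|$. Let $\Omega_\pm$ be the event that $G_1,\dots,G_{N+2}$ all lie within $\tau'$ of $G^\pm$. Take $\tau'\in(0,\tau]$ so small that, on $\Omega_\pm$, we have $k_N=e_\pm$ and $\pm(G_{N+1}-1)\ge\tau'$. By (A.8), there is $\kappa_1>0$ with $\pm\zeta\le-\kappa_1$ on $\Omega_\pm$.

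Let $\theta$ be small and $\pm p\ge1$. On $\Omega_\pm$ we have $(1+\theta\zeta)^p-1\le-\theta\kappa_1/2$. Everywhere we have $(1+\theta\zeta)^p-1\le C\theta|p|e^{C\theta|p|}$. By (A.7), for some $\kappa_2>0$,

$$E_p(1+\theta\zeta)^p-1\le\theta\Big[-\frac{\kappa_1}2P_p(\Omega_\pm)+C|p|e^{(C\theta-\kappa_2)|p|}\Big].$$

Hence there is $p_1>1$, independent of all sufficiently small $\theta$, such that $\ell(p,\theta)<0$ for $|p|\ge p_1$.

The function $\ell$ is real analytic and vanishes on the lines $\theta=0$, $p=0$ and $p=1$. So $\ell/(\theta p(p-1))$ extends continuously across them. Its value at $\theta=0$ is $E_p(\zeta)/(p-1)<0$. It is therefore negative on $|p|\le p_1$ for small $\theta$. Thus $\Psi_p(Z)<\Psi_p(Y_{N+2})$ for every real $p$.

It remains to compare the extremes. On $\Omega_+$ we have $Z\le(G^+)^{N+2}(1-\theta\kappa_1)$. Off $\Omega_+$ we have $Z\le(G^+)^{N+1}(G^+-\tau')(1+C\theta)$. So for small $\theta$, the essential supremum of $Z$ is strictly below that of $Y_{N+2}$. In the same way, its essential infimum is strictly above that of $Y_{N+2}$.

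*Step 5: repetition.* Fix such a $\theta$ and repeat the block, reinvesting all wealth. This strategy is in $\mathcal O$. By Theorem A.1, $X_T$ is smaller than $Y_T$ in the convex order for all large multiples $T$ of $N+2$.

In an incomplete block the strategy holds only $w$. This multiplies both variables by the same independent positive factor, which preserves the order. The two laws differ because $E(X_T^2)<E(Y_T^2)$. □
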